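\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\tF}{\mathsf{F}}
\newcommand{\tP}{\mathsf{P}}
\newcommand{\tT}{\mathsf{T}}
\newcommand{\tO}{\mathsf{O}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dn}{^{\downarrow}}

\title{Attribute reduction and rule acquisition of formal decision contexts with
independent noise attributes:\\ a dichotomy and a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies whether rule-preserving attribute reduction removes irrelevant
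attributes. It treats the sixteen kinds of decision rules formed from formal,
property-oriented, three-way and object-oriented concepts. Noise attributes, with
independent entries whose probabilities are bounded away from $0$ and $1$, are added
to any formal decision context that has $n$ objects, at most $n$ attributes on each
side, bounded breadth and no nearly constant attribute. With high probability the
following dichotomy holds. For three kinds, including I-decision rules and
II-decision rules, $\exp(n^{c})$ noise attributes change no rule and no reduction,
where $c>0$ is a constant. For the other thirteen kinds, polylogarithmically many
conditional and decision noise attributes suffice to make every conditional noise
attribute indispensable and to make the reductions independent of the decisions.
The transition is located exactly for samples from a fixed inconsistent context with
$m$ conditional noise attributes of density $p$. From polylogarithmic sample size on,
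the classical reduction keeps all of them until an explicit time of order $p^{-m}$,
when a single new object removes them all. The I-reductions are correct after
$O(\log m)$ objects.

\medskip\noindent
\textbf{Keywords:} formal concept analysis, formal decision context, rule
acquisition, attribute reduction, noise attribute, hitting time
\end{abstract}

\section{Introduction}

Formal concept analysis (FCA) originates in the work of Wille \cite{Wille,GW}. It
organizes a table of objects and binary attributes into a lattice of formal concepts.
Other operators on the same table yield property-oriented concepts \cite{DG},
object-oriented concepts \cite{Yao} and three-way concepts \cite{QWY}.

Attribute reduction aims to discard the attributes that carry no knowledge. For a
formal context, the standard criterion is to keep the family of extents unchanged
\cite{GW,ZWQ}. This criterion involves no prediction target, so it cannot tell
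whether an attribute is relevant to one.

A formal decision context (Fdc) supplies the target by separating conditional from
decision attributes. Its knowledge is expressed by decision rules, and a reduction is
a minimal set of conditional attributes that preserves these rules. Rules between
formal concepts were treated by Li, Mei and Lv \cite{LML}. Later work considered rules
between object-oriented or property-oriented concepts \cite{QLP}, between three-way
concepts \cite{WLQQ}, and between concepts of different types \cite{Ren}. Hu and Qin
\cite{HQ} gave acquisition and reduction methods for I-decision rules and II-decision
rules, which have object-oriented premises. They proposed other kinds of rules and
three-way decisions for further study.

These works explain how to compute reductions. They leave open whether the computed
reductions omit irrelevant attributes, and which kind of rule should be preferred.
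The closest results known to us are the following. Vinogradov \cite{Vin} showed that
random attributes can form accidental concepts which survive all counterexamples, and
estimated the probability of this event. Sakurai \cite{Sak} bounded the expected
number of concepts of a random context from below. Tran \cite{Tran} studied the
recovery of rough set reducts from samples, and observed that under deterministic
labels the core of a sample never contains a false attribute. None of these papers
concerns rule-preserving reductions, which turn out to behave very differently.

In this study we answer both questions for independent noise whose probabilities are
bounded away from $0$ and $1$. The original Fdc has $n$ objects and is arbitrary,
subject to the conditions of balance and breadth given below. Table~\ref{tab:main}
shows the outcome. \emph{Stable} means that $\exp(n^{c})$ noise attributes change no
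rule and no reduction. \emph{Collapse} means that, for bounded breadth,
polylogarithmically many noise attributes on the two sides turn the rule-preserving
reductions into the extent-preserving ones, each of which then contains all the
conditional noise. Thus the decisions lose all influence on the reduction. The only
stable kinds are the two kinds of \cite{HQ} and their three-way combination.

\begin{table}[htbp]
\centering
\caption{The effect of noise attributes (Theorems \ref{thm:stable} and
\ref{thm:collapse})}\label{tab:main}
\begin{tabular}{lcccc}
\hline
premise $\backslash$ conclusion & formal & property-oriented & three-way & object-oriented\\
\hline
object-oriented & \textbf{stable} (I) & \textbf{stable} (II) & \textbf{stable} & collapse\\
formal & collapse & collapse & collapse & collapse\\
property-oriented & collapse & collapse & collapse & collapse\\
three-way & collapse & collapse & collapse & collapse\\
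\hline
\end{tabular}
\end{table}

The rest of the paper is arranged as follows. Section~2 gives the definitions and the
noise model. Section~3 treats the stable kinds. Section~4 determines what rules with
conjunctive premises predict for an unseen object, and proves the collapse.
Section~5 finds the exact moment at which the classical reduction of a growing sample
becomes correct. Section~6 concludes.

\section{Preliminaries}

\subsection{Concepts, decision rules and reductions}

Let $(U,M,I)$ be a finite formal context. For $a\in M$ put
$a\dn=\{x\in U\mid (x,a)\in I\}$. The \emph{positive literal} of $a$ is the set
$a\dn$, and its \emph{negative literal} is $U\setminus a\dn$. A literal
\emph{holds on} $S\subseteq U$ if it contains $S$. A concept is determined by its
extent, so we work with extents only.

\begin{definition}[\cite{Wille,DG,QWY,Yao}]
The $\tF$-literals are the positive literals, the $\tP$-literals are the negative
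literals, and all literals are $\tT$-literals. Let $E\subseteq M$. For
$\sigma\in\{\tF,\tP,\tT\}$, $\Ext_\sigma(E)$ is the family of intersections of
$\sigma$-literals of attributes in $E$, including $U$. These are the extents of the
formal, property-oriented and (object-induced) three-way concepts, and we call the
three types \emph{conjunctive}. The family $\Ext_\tO(E)$ of object-oriented extents
consists of the unions of sets $a\dn$ with $a\in E$, including $\emptyset$.
\end{definition}

When a conjunctive type $\sigma$ is fixed, $\cl_E(S)$ denotes the least member of
$\Ext_\sigma(E)$ containing $S$. Clearly
$\cl_{E\cup E'}(S)=\cl_E(S)\cap\cl_{E'}(S)$.

The \emph{$\sigma$-breadth} of the context is the least $h$ such that every
$S\subseteq U$ has a subset $R$ with $|R|\le h$ and $\cl_M(R)=\cl_M(S)$. It is at
most $|M|+1$. The $\tO$-breadth is defined to be the $\tP$-breadth. In that case the
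condition says that every $a\dn$ which meets $S$ also meets $R$.

An Fdc $\fC=(U,M,I,N,J)$ consists of a conditional context $(U,M,I)$ and a decision
context $(U,N,J)$ with $M\cap N=\emptyset$. Its breadth is that of its conditional
context. We write $\fC(E)$ for its restriction to the conditional attributes in $E$.

\begin{definition}
Let $\sigma,\tau\in\{\tF,\tP,\tT,\tO\}$. A \emph{rule of kind $(\sigma,\tau)$} is a
pair $X\to Y$ with $X\in\Ext_\sigma(M)$, $Y\in\Ext_\tau(N)$ and
$\emptyset\ne X\subseteq Y\ne U$. It \emph{implies} $X'\to Y'$ if $X'\subseteq X$ and
$Y\subseteq Y'$. It is \emph{necessary} if no other rule implies it. A set
$E\subseteq M$ is \emph{consistent} if every rule of $\fC$ is implied by a rule of
$\fC(E)$. A minimal consistent set is a \emph{reduction}.
\end{definition}

The classical rules of \cite{LML} are of kind $(\tF,\tF)$. The I-decision rules and
II-decision rules are of kinds $(\tO,\tF)$ and $(\tO,\tP)$. We exclude the trivial
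rules with $X=\emptyset$ or $Y=U$ throughout, as the definition of I-decision rules in
\cite{HQ} does.

A set $E$ is consistent iff for every rule $X\to Y$ some $X'\in\Ext_\sigma(E)$
satisfies $X\subseteq X'\subseteq Y$. For conjunctive $\sigma$ this means
$\cl_E(X)\subseteq Y$. Supersets of consistent sets are consistent. Hence $b$ belongs
to every reduction iff $M\setminus\{b\}$ is not consistent.

We call $E$ \emph{extent-preserving} if $\Ext_\sigma(E)=\Ext_\sigma(M)$. Such a set is
consistent whatever the decision context is.

\subsection{Noise attributes}

Throughout, $0<\varepsilon\le 1/2$ and $0<\delta<1$ are constants.

\begin{definition}
A context is \emph{$\varepsilon$-random} if its entries are independent and each is a
cross with some probability in $[\varepsilon,1-\varepsilon]$. Let
$\fS=(U,M_0,I_0,N_0,J_0)$ be an Fdc with $n$ objects, called the \emph{signal}. An
\emph{$(m,r)$-extension} of $\fS$ is an Fdc $\fC$ with $M=M_0\cup M_1$ and
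$N=N_0\cup N_1$, where the new attributes form an $\varepsilon$-random context on $U$,
$|M_1|=m$ and $|N_1|=r$. The members of $M_1\cup N_1$ are the \emph{noise attributes}.

The signal is \emph{balanced} if $|M_0|,|N_0|\le n$ and every literal of
$M_0\cup N_0$ contains at least $n^{\delta}$ objects.
\end{definition}

The probabilities may vary from entry to entry and may be chosen with knowledge of
the signal. For example, in the spirit of smoothed analysis \cite{ST}, one may take
arbitrary columns and flip each entry with probability $\varepsilon$.

We use the Chernoff bound in the following form \cite{McD}. If $Z$ is a sum of
independent $[0,1]$-valued random variables and $\mathbb{E}Z\ge\theta$, then
\begin{equation}\label{eq:chernoff}
\Pr(Z<\theta/2)\le e^{-\theta/8}.
\end{equation}

\section{I-decision rules and II-decision rules under noise}

The stable kinds are handled by the elimination argument that is familiar from the
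learning of disjunctions \cite{Val}.

\begin{theorem}\label{thm:stable}
Let $\fC$ be an $(m,r)$-extension of a balanced signal $\fS$. With probability at least
\[
1-4(n+m)(n+r)\exp(-\varepsilon^2n^{\delta}),
\]
$\fC$ and $\fS$ have the same rules, the same necessary rules and the same reductions
for each of the kinds $(\tO,\tF)$, $(\tO,\tP)$ and $(\tO,\tT)$.
\end{theorem}

\begin{proof}
Take a literal of $M$ and a literal of $N$, at least one of which belongs to a noise
attribute. At least $n^\delta$ objects lie in both with probability at least
$\varepsilon^2$, independently. So with the stated probability no such pair is
disjoint. Assume this.

Let $X\to Y$ be a rule of $\fC(E)$ of one of the three kinds. Write $X$ as a union of
sets $a\dn$ with $a\in E$, and $Y$ as an intersection of $\tau$-literals $B$ of $N$.
Both families are nonempty, since $X\ne\emptyset$ and $Y\ne U$. Each of these $a\dn$ is
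disjoint from each literal $U\setminus B$, so none of the attributes involved is a
noise attribute. Hence $X\to Y$ is a rule of $\fS(E\cap M_0)$. Conversely, every rule
of $\fS(E\cap M_0)$ is a rule of $\fC(E)$.

The case $E=M$ gives the assertion on rules and necessary rules. It also follows that
$E$ is consistent in $\fC$ iff $E\cap M_0$ is consistent in $\fS$. Therefore the minimal
consistent sets coincide.
\end{proof}

\section{The other kinds of decision rules under noise}

\subsection{Rule acquisition}

The next lemma is the main tool of the paper. Given a large set $\Gamma$ and an object
$z$ outside it, it finds a subset of $\Gamma$ whose closure leaves $\Gamma$ at $z$ and
nowhere else.

\begin{lemma}\label{lem:capture}
There is $K=K(\varepsilon,\delta)$ with the following property. Let $\sigma$ be
conjunctive and let $h\ge0$ be an integer. Let $(U,M_1,I_1)$ be an $\varepsilon$-random
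context with $n\ge K$ objects and $m$ attributes, where
\[
K\varepsilon^{-2h}\ln n\le m\le\exp(n^{\delta/10}).
\]
Fix $z\in U$ and $R\subseteq\Gamma\subseteq U\setminus\{z\}$ with $|R|\le h$ and
$|\Gamma|\ge n^\delta$. With probability at least $1-(nm)^{-4}$ there is a nonempty
set $S$ such that
\begin{equation}\label{eq:capture}
R\subseteq S\subseteq\Gamma\qquad\text{and}\qquad
z\in\cl_{M_1}(S)\subseteq\Gamma\cup\{z\}.
\end{equation}
\end{lemma}

The two requirements compete. The set $S$ must share enough literals to exclude all
other objects outside $\Gamma$, yet all of these literals must hold on $z$. A fixed $S$
rarely succeeds. We use the second moment method, as is done for dominating sets of
random graphs \cite{WG}. Since the probabilities are unequal, the candidates are
generated by a stopping rule and weighted.

\begin{proof}
All estimates are for $K$ large in terms of $\varepsilon$ and $\delta$. Put
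\[
\mu=m/\ln n,\qquad L=\ln(nm),\qquad k=100\,\varepsilon^{-3}L .
\]
Then $\mu\ge K$, $\varepsilon^{h}\ge\mu^{-1/2}$, $h\le n^{\delta/10}$ and
$L\le 2\ln n+\ln\mu$. If $R$ is empty, replace it by a one-element subset of $\Gamma$.
Thus $1\le|R|\le h+1$. We reveal the entries in stages.

(1) \emph{The rows of $R$.} Let $\Lambda$ be the collection of $\sigma$-literals that
hold on $R$. Since $R\neq\emptyset$, each attribute contributes at most one literal. It
contributes one with probability at least $\varepsilon^{h+1}$, and
\[
\varepsilon^{h+1}m\ge\varepsilon\sqrt{\mu}\,\ln n\ge 2\mu^{1/3}k .
\]
By \eqref{eq:chernoff}, $|\Lambda|\ge\mu^{1/3}k$ except with probability at most
$e^{-5L}$. Fix such rows. For $x\notin R$ and $\ell\in\Lambda$, the events $x\in\ell$
are independent, with probabilities $p_{x\ell}\in[\varepsilon,1-\varepsilon]$.

(2) \emph{The candidates.} For $Q\subseteq\Gamma\setminus R$ define
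\[
w_\ell(Q)=\prod_{x\in Q}p_{x\ell},\qquad f(Q)=\sum_{\ell\in\Lambda}w_\ell(Q).
\]
We have $f(\emptyset)=|\Lambda|$, and adding an object to $Q$ multiplies $f(Q)$ by a
factor in $[\varepsilon,1-\varepsilon]$. Choose $g=\lfloor n^{\delta/3}\rfloor$ disjoint
subsets $\Gamma_1,\dots,\Gamma_g$ of $\Gamma\setminus R$, each of size
$q=\lceil n^{\delta/2}\rceil$. Order $\Gamma_i$ uniformly at random, and let $\nu_i$ be
the distribution of the shortest initial segment $Q$ with $f(Q)\le k$. This segment
exists, and it satisfies
\[
\varepsilon k<f(Q)\le k,\qquad
s_0:=\frac{\ln\mu}{3\ln(1/\varepsilon)}\le|Q|\le
s_1:=\lceil\varepsilon^{-1}\ln m\rceil\le q .
\]
Any $j$ given objects lie among the first $s_1$ with probability at most $(s_1/q)^j$.
So for every such $Q$ and every $j\ge1$,
\begin{equation}\label{eq:overlap}
\nu_i\{Q'\mid |Q\cap Q'|=j\}\le (s_1^2/q)^j\le n^{-\delta j/4}.
\end{equation}

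(3) \emph{The row of $z$.} Let $\Lambda^+$ consist of the literals in $\Lambda$ that
contain $z$, and put $\Lambda^-=\Lambda\setminus\Lambda^+$. Call a candidate $Q$
\emph{good} if $\sum_{\ell\in\Lambda^+}w_\ell(Q)\ge\varepsilon^2k/2$. This sum has mean
at least $\varepsilon f(Q)\ge\varepsilon^2k$. By \eqref{eq:chernoff}, a fixed candidate
fails to be good with probability at most $e^{-\varepsilon^2k/8}$. By Markov's
inequality, the good candidates have $\nu_i$-measure at least $1/2$ for every $i$,
except with probability at most $2g\,e^{-\varepsilon^2k/8}\le e^{-5L}$. Fix such a row.

(4) \emph{The entries of the sets $\Gamma_i$ in the columns of $\Lambda^-$.} Let
$\mathcal A_Q$ be the event that no literal of $\Lambda^-$ holds on $Q$. Put
\[
\Phi_i=\sum_{Q\text{ good}}\nu_i(Q)\,
\frac{\mathbf 1_{\mathcal A_Q}}{\Pr(\mathcal A_Q)},
\qquad\text{so that}\qquad \mathbb E\Phi_i\ge\tfrac12 .
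\]
Disjoint candidates give independent events. Suppose that $|Q|=s$ and
$|Q\cap Q'|=j\ge1$. Since $w_\ell(Q),w_\ell(Q')\le1-\varepsilon$,
\begin{align*}
\frac{\Pr(\mathcal A_Q\cap\mathcal A_{Q'})}{\Pr(\mathcal A_Q)\Pr(\mathcal A_{Q'})}
&=\prod_{\ell\in\Lambda^-}
\frac{1-w_\ell(Q)-w_\ell(Q')+w_\ell(Q\cup Q')}{(1-w_\ell(Q))(1-w_\ell(Q'))}\\
&\le\exp\bigl(\varepsilon^{-2}f(Q\cup Q')\bigr)
\le\exp\bigl(\varepsilon^{-2}k(1-\varepsilon)^{s-j}\bigr).
\end{align*}
The last step holds because $Q\cup Q'$ arises from $Q'$ by adding $s-j$ objects.
Considering $j\ge s/2$ and $j<s/2$ separately gives
$(1-\varepsilon)^{s-j}/j\le 2/(\varepsilon s)$. Hence
\[
\frac{\varepsilon^{-2}k(1-\varepsilon)^{s-j}}{j\ln n}
\le\frac{200\,\varepsilon^{-6}L}{s_0\ln n}
\le600\,\varepsilon^{-6}\ln(1/\varepsilon)
\Bigl(\frac{2}{\ln\mu}+\frac1{\ln n}\Bigr)\le\frac\delta8 ,
\]
and the ratio of probabilities above is at most $n^{\delta j/8}$. Together with
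\eqref{eq:overlap}, this yields
\[
\operatorname{Var}\Phi_i\le\sum_{j\ge1}n^{-\delta j/4}\,n^{\delta j/8}\le\tfrac18 .
\]
By Chebyshev's inequality, $\Pr(\Phi_i=0)\le1/2$. The $\Phi_i$ depend on disjoint sets
of rows. So, except with probability at most $2^{-g}\le e^{-5L}$, the event
$\mathcal A_Q$ occurs for some good $Q$. Choose such a $Q$ using only the entries
revealed so far, and put $S=R\cup Q$. Every $\sigma$-literal that holds on $S$ lies in
$\Lambda^+$. Therefore $z\in\cl_{M_1}(S)$.

(5) \emph{The remaining entries.} The entries of $Q$ in the columns of $\Lambda^+$ have
not been revealed. Since $Q$ is good, at least $\varepsilon^2k/4$ literals of
$\Lambda^+$ hold on $S$, except with probability at most
$e^{-\varepsilon^2k/16}\le e^{-5L}$. Finally reveal the rows outside $\Gamma\cup\{z\}$.
The probability that one of these objects lies in all those literals is at most
$n\,e^{-\varepsilon^3k/4}\le e^{-5L}$. If none does, then
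$\cl_{M_1}(S)\subseteq\Gamma\cup\{z\}$.

The total probability of failure is at most $5e^{-5L}\le(nm)^{-4}$.
\end{proof}

We first apply the lemma to prediction. Let $\sigma$ be conjunctive, and let $\fC-z$ be
the Fdc obtained by deleting the object $z$. We say that $d\in N$ is \emph{assigned} to
$z$ if $\fC-z$ has a necessary rule $X\to Y$ of kind $(\sigma,\tF)$ such that
$Y\subseteq d\dn$ and, in $\fC$, $z\in\cl_M(X)$. In other words, a rule acquired from
the other objects concludes $d$, and $z$ satisfies its premise.

\begin{theorem}\label{thm:predict}
There is $K=K(\varepsilon,\delta)$ with the following property. Let $\sigma$ be
conjunctive. Let $\fC$ be an $(m,r)$-extension of a balanced signal with $n\ge K$
objects and $\sigma$-breadth $h$, where $r\ge0$ and
$K\varepsilon^{-2h}\ln n\le m\le\exp(n^{\delta/20})$. With probability at least
$1-1/n$, for all $z\in U$ and $d\in N_0$,
\[
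d\text{ is assigned to }z\iff z\in\cl_{M_0}(d\dn\setminus\{z\}).
\]
\end{theorem}

\begin{proof}
Put $\Gamma=d\dn\setminus\{z\}$. If $X\to Y$ assigns $d$ to $z$, then
$X\subseteq\Gamma$, so $z\in\cl_M(X)\subseteq\cl_{M_0}(\Gamma)$.

Conversely, let $z\in\cl_{M_0}(\Gamma)$. Choose $R\subseteq\Gamma$ with $|R|\le h$ and
$\cl_{M_0}(R)=\cl_{M_0}(\Gamma)$. Apply Lemma~\ref{lem:capture} with $\delta/2$ in place
of $\delta$. The resulting set $S$ satisfies $z\in\cl_M(S)\subseteq\Gamma\cup\{z\}$.
Since the signal is balanced, $\Gamma\ne U\setminus\{z\}$. Thus
$\cl_M(S)\setminus\{z\}\to\Gamma$ is a rule of $\fC-z$. By finiteness it is implied by a
necessary rule $X\to Y$. Then $Y\subseteq d\dn$ and $S\subseteq X$, so $z\in\cl_M(X)$.
A union bound over the at most $n^2$ pairs $(z,d)$ completes the proof.
\end{proof}

Thus the acquired rules predict $d$ on the closure of $d\dn$, that is, on its upper
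approximation, although each of them has no exception among the objects from which it
was acquired.

\begin{example}
Let $M_0=\{a_1,a_2\}$ and $N_0=\{d\}$. Let each of the four conditional rows occur $n/4$
times, and let $d\dn=a_1\dn\cup a_2\dn$. Without noise, the necessary classical rules
are $a_1\dn\to d\dn$ and $a_2\dn\to d\dn$, and they classify every object correctly.
However, $\cl_{M_0}(d\dn\setminus\{z\})=U$ for large $n$. So $O(\log n)$ conditional
noise attributes suffice, with high probability, to have $d$ assigned to \emph{every}
object. By Theorem~\ref{thm:stable}, with high probability the only necessary
I-decision rule is still $a_1\dn\cup a_2\dn\to d\dn$.
\end{example}

\subsection{Attribute reduction}

The following observation turns Lemma~\ref{lem:capture} into a test for consistency.

\begin{lemma}\label{lem:break}
Let $\sigma$ be conjunctive. Let $A$ be a $\sigma$-literal of $M$, let
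$Y\in\Ext_\tau(N)$, and let $z\notin A\cup Y$. Put $\Gamma=A\cap Y$. Suppose that
$M'\subseteq M_1$, and that $R$ and a nonempty set $S$ satisfy \eqref{eq:capture} with
$M'$ in place of $M_1$. Then no set $E\subseteq M_0\cup M'$ with
$z\in\cl_{E\cap M_0}(R)$ is consistent.
\end{lemma}

\begin{proof}
Put $X=\cl_M(S)$. Then $X\subseteq A\cap\cl_{M'}(S)\subseteq\Gamma\subseteq Y$, so
$X\to Y$ is a rule. But $\cl_E(X)\supseteq\cl_{E\cap M_0}(R)\cap\cl_{M'}(S)$ contains
$z$, and $z\notin Y$.
\end{proof}

We now state the main theorem.

\begin{theorem}\label{thm:collapse}
There is $K=K(\varepsilon,\delta)$ with the following property. Let $(\sigma,\tau)$ be
any of the thirteen kinds not covered by Theorem~\ref{thm:stable}. Let $\fC$ be an
$(m,r)$-extension of a balanced signal $\fS$ with $n\ge K$ objects and $\sigma$-breadth
$h$, where
\[
K\varepsilon^{-2h}\ln n\le\min(n,m,r),\qquad \max(m,r)\le\exp(n^{\delta/20}).
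\]
For the kind $(\tO,\tO)$ assume also that $r\ge m^K$. With probability at least $1-1/n$,
the following are equivalent for all $E\subseteq M$:
\begin{enumerate}
\item[(a)] $E$ is consistent in $\fC$;
\item[(b)] $M_1\subseteq E$, and $E\cap M_0$ is extent-preserving in $\fS$;
\item[(c)] $E$ is extent-preserving in $\fC$.
\end{enumerate}
In particular, every reduction contains all conditional noise attributes, and the
reductions are determined by the conditional context alone.
\end{theorem}

\begin{proof}
The implications (b)$\Rightarrow$(c)$\Rightarrow$(a) always hold. We prove
(a)$\Rightarrow$(b), taking $K$ large. Note that $\varepsilon^h\ge n^{-1/2}$ and
$h\le\ln n$.

(1) \emph{Let $\sigma$ be conjunctive.} We fix two lists of \emph{test pairs} $(R,z)$,
which depend only on $\fS$.

For every $\sigma$-literal $A$ of $M_0$, choose $R_A\subseteq A$ with $|R_A|\le h$ and
$\cl_{M_0}(R_A)=A$. The first list consists of the pairs $(R_A,z)$ with $z\notin A$.

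Next take $\lfloor n/(h+1)\rfloor$ disjoint subsets of $U$ of size $h+1$. By the
definition of breadth, the $i$-th subset contains a set $R_i$ with $|R_i|\le h$ and an
object $z_i\in\cl_{M_0}(R_i)\setminus R_i$. The pairs $(R_i,z_i)$ form the second list.
There are at most $3n^2$ test pairs in all.

For each $d\in N_1$ let $Y_d\in\Ext_\tau(N)$ be its negative literal if $\tau=\tP$, and
its positive literal otherwise. For each $b\in M_1$ define a $\sigma$-literal $A_b$ in
the same way. Consider three events.
\begin{enumerate}
\item[(i)] For every test pair $(R,z)$, some $d\in N_1$ has $R\subseteq Y_d$ and
$z\notin Y_d$.
\item[(ii)] For every $b\in M_1$, some $i$ has $R_i\subseteq A_b$ and $z_i\notin A_b$.
\item[(iii)] Every literal of $M$ has at least $n^{\delta/2}$ objects in common with
every $Y_d$.
\end{enumerate}
They fail with probabilities at most
\[
3n^2\exp(-\varepsilon^{h+1}r),\qquad
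m\exp\bigl(-\varepsilon^{h+1}\lfloor n/(h+1)\rfloor\bigr),\qquad
2(n+m)\,r\exp(-\varepsilon^2n^\delta/8)
\]
respectively, and each of these is at most $n^{-2}$. Below we use
Lemma~\ref{lem:capture} with $\delta/2$ in place of $\delta$.

For a test pair $(R_A,z)$, take the first $d$ as in (i) and put $\Gamma=A\cap Y_d$. This
choice depends only on the columns of $N_1$. Whenever $d$ exists and
$|\Gamma|\ge n^{\delta/2}$, we apply Lemma~\ref{lem:capture} to $(R_A,\Gamma,z)$ and the
columns of $M_1$.

For $b\in M_1$, take the first $i$ as in (ii), then the first $d$ as in (i) for
$(R_i,z_i)$, and put $\Gamma=A_b\cap Y_d$. This choice depends only on the columns of
$N_1\cup\{b\}$. Whenever $i$ and $d$ exist and $|\Gamma|\ge n^{\delta/2}$, we apply
Lemma~\ref{lem:capture} to $(R_i,\Gamma,z_i)$ and the columns of $M_1\setminus\{b\}$.

The probability that one of these applications fails is at most
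$(2n^2+m)(n(m-1))^{-4}\le n^{-2}$. Assume that (i)--(iii) hold and that no application
fails, and let $E$ be consistent. For each $b\in M_1$, Lemma~\ref{lem:break} with
$A=A_b$ and $M'=M_1\setminus\{b\}$ shows that $M\setminus\{b\}$ is not consistent. Hence
$M_1\subseteq E$.

Suppose that $E_0=E\cap M_0$ is not extent-preserving in $\fS$. Then some
$\sigma$-literal $A$ of $M_0$ is not in $\Ext_\sigma(E_0)$, so there is
$z\in\cl_{E_0}(A)\setminus A$. Since $\cl_{E_0}(R_A)\supseteq\cl_{M_0}(R_A)=A$, we have
$z\in\cl_{E_0}(R_A)$. Lemma~\ref{lem:break} with $M'=M_1$ now contradicts the
consistency of $E$. This proves (b).

(2) \emph{Let $\sigma=\tau=\tO$.} Except with probability at most $n^{-2}$, every
literal of $M_1$ has at least $n^{\delta/2}$ objects and meets every literal of $M_0$.
For $a\in M$, the definition of breadth gives a subset of $U\setminus a\dn$ of size at
most $h$ that meets every $e\dn$ with $e\in M_0$ and $e\dn\not\subseteq a\dn$.

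Put $s=\lceil\varepsilon^{-1}\ln(2m)\rceil$. Condition on the column of $a$ alone. If
$|U\setminus a\dn|\ge n^{\delta/2}$, then $U\setminus a\dn$ contains at least
$n^{\delta/3}$ disjoint sets of size $s$. Each of them meets all the sets $e\dn$ with
$e\in M_1\setminus\{a\}$ with probability at least $1-m(1-\varepsilon)^s\ge1/2$,
independently of the others. So, except with a further probability
$(n+m)2^{-n^{\delta/3}}\le n^{-2}$, every $a\in M$ has a nonempty set
$Z_a\subseteq U\setminus a\dn$ with $|Z_a|\le h+s$ and the following property for all
$e\in M$:
\begin{equation}\label{eq:Za}
e\dn\cap Z_a=\emptyset\ \Longrightarrow\
\begin{cases}
e=a,&\text{if }a\in M_1,\\
e\in M_0\text{ and }e\dn\subseteq a\dn,&\text{if }a\in M_0.
\end{cases}
\end{equation}

These sets depend only on the conditional context. Let $Y_a$ be the union of the sets
$d\dn$, $d\in N_1$, that are disjoint from $Z_a$. A given object of $a\dn$ lies outside
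$Y_a$ with probability at most $\exp(-r\varepsilon^{h+s+1})$. We have
$\varepsilon^{-h}\le m$, and $\varepsilon^{-s-1}$ is at most a power of $m$ whose
exponent depends only on $\varepsilon$. Thus $r\ge m^K$ gives
$r\varepsilon^{h+s+1}\ge m$. Except with probability $n(n+m)e^{-m}\le n^{-2}$, it
follows that $a\dn\to Y_a$ is a rule for every $a\in M$.

Now let $E$ be consistent. Then $a\dn$ is covered by sets $e\dn\subseteq Y_a$ with
$e\in E$, and these sets are disjoint from $Z_a$. By \eqref{eq:Za}, $a\in E$ if
$a\in M_1$, and $a\dn\in\Ext_\tO(E\cap M_0)$ if $a\in M_0$. This is (b).
\end{proof}

For conjunctive premises, the conditional noise is retained even when all decision
attributes are free of noise, provided that the rows of the signal are repeated. The
next theorem also identifies the only exception.

\begin{theorem}\label{thm:clean}
There is $K=K(\varepsilon,\delta)$ with the following property. Let $\sigma$ be
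conjunctive and let $\tau$ be any type. Let $\fS$ have $n\ge K$ objects and
$\sigma$-breadth $h$, and suppose that each of its rows, decisions included, occurs at
least $n^\delta$ times. Let $\fC$ be an $(m,0)$-extension with
$K\varepsilon^{-2h}\ln n\le m\le\exp(n^{\delta/20})$.
\begin{enumerate}
\item[(1)] If every nonempty member of $\Ext_\tau(N_0)$ lies in $\Ext_\sigma(M_0)$, then
$M_0$ is consistent in $\fC$.
\item[(2)] Otherwise, with probability at least $1-1/n$, every reduction of $\fC$
contains $M_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Every rule $X\to Y$ is implied by the rule $Y\to Y$ of $\fC(M_0)$.

(2) Choose a nonempty $Y\in\Ext_\tau(N_0)$ and an object
$z\in\cl_{M_0}(Y)\setminus Y$. Choose $R\subseteq Y$ with $|R|\le h$ and
$\cl_{M_0}(R)=\cl_{M_0}(Y)$. For $b\in M_1$ let $A_b$ be as in the previous proof.
Except with probability $2n\exp(-\varepsilon n^\delta/8)$, both $A_b$ and its complement
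contain at least $n^{\delta/2}$ copies of every row of $\fS$. Replace the objects of $R$
by copies inside $A_b$, and replace $z$ by a copy outside $A_b$. Apply
Lemma~\ref{lem:capture}, with $\delta/2$, to $\Gamma=A_b\cap Y$ and the columns of
$M_1\setminus\{b\}$. By Lemma~\ref{lem:break}, $M\setminus\{b\}$ is not consistent. A
union bound over $b$ completes the proof.
\end{proof}

For $\sigma=\tau=\tF$, the condition in (1) is, up to the empty extent, the strong
consistency of an Fdc \cite{WQZ}. It requires every nonempty decision attribute to be a
conjunction of conditional attributes. We call an Fdc \emph{inconsistent} for the kind
$(\sigma,\tau)$ when the condition in (1) fails.

\section{Attribute reduction of a growing sample}

We now determine how many objects are needed to overcome $m$ noise attributes. Fix an
Fdc $\fP=(G,M_0,I_0,N,J)$, whose objects we call \emph{profiles}. Fix also a probability
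distribution $\pi$ on $G$ with positive values, and a number $0<p<1$.

Objects $x_1,x_2,\dots$ are generated independently. Each receives the row of a profile
drawn from $\pi$. It also receives each of $m$ conditional noise attributes, forming the
set $M_1$, independently with probability $p$. There is no decision noise. Let $\fC_n$
be the Fdc of the first $n$ objects. We identify a set of profiles with the set of
objects that have these profiles. In this section, ``with high probability'' refers to
$m\to\infty$.

\begin{theorem}\label{thm:Isample}
Suppose that $\pi_*=\min_{d\in N}\pi(G\setminus d\dn)$ is positive, and let $\eta>0$.
With high probability, the I-reductions of $\fC_n$ are those of $\fP$ for all
$n\ge(1+\eta)\,\pi_*^{-1}\log_{1/(1-p)}m$.
\end{theorem}

\begin{proof}
At the least such $n$, with high probability all profiles have appeared and each
$d\in N$ is lacked by at least $(1+\eta/2)\log_{1/(1-p)}m$ objects. Given this, the
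probability that $b\dn\subseteq d\dn$ for some $b\in M_1$ and $d\in N$ is at most
$|N|m^{-\eta/2}$. An inclusion that fails does not return when objects are added. The
argument of Theorem~\ref{thm:stable} now applies to all later $n$.
\end{proof}

We turn to the kinds $(\tF,\tau)$, where $\tau$ is any type. The kinds $(\tP,\tau)$
follow by complementing the conditional context, which replaces $p$ by $1-p$.

\begin{definition}
A \emph{gap} of $\fP$ is a pair $(X,Y)\in\Ext_\tF(M_0)\times\Ext_\tau(N)$ such that
$X\cap Y\ne\emptyset$, $X=\cl_{M_0}(X\cap Y)$ and $X\not\subseteq Y$. An object is
\emph{full} if it has all $m$ noise attributes. The gap is \emph{filled} in $\fC_n$ if
$\fC_n$ has a full object with profile in $X\setminus Y$. Let $H$ be the least $n$ for
which all gaps are filled.
\end{definition}

A gap exists iff $\fP$ is inconsistent. Indeed, if a nonempty $Y\in\Ext_\tau(N)$ is not
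closed, then $(\cl_{M_0}(Y),Y)$ is a gap, while a closed $Y$ occurs in no gap.

\begin{theorem}\label{thm:hitting}
Let $\fP$ be inconsistent for the kind $(\tF,\tau)$. With high probability both of the
following hold.
\begin{enumerate}
\item[(1)] For all $n$ with $(\ln m)^{30}\le n<H$, every reduction of $\fC_n$ contains
all $m$ noise attributes.
\item[(2)] For all $n\ge H$, the reductions of $\fC_n$ are exactly those of $\fP$. In
particular, they contain no noise attribute.
\end{enumerate}
Moreover, let $\xi_g$ $(g\in G)$ be independent exponential random variables with rates
$\pi(g)$. Then $p^mH$ converges in distribution to
\[
\xi=\max_{\text{gaps }(X,Y)}\ \min_{g\in X\setminus Y}\ \xi_g .
\]
\end{theorem}

\begin{proof}
Let the objects arrive at the points of a Poisson process of rate $1$. The
\emph{blank set} of an object is the set of noise attributes that it lacks. Objects with
a given profile and a given blank set arrive according to independent Poisson processes.
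Full objects of profile $g$ arrive at rate $\pi(g)p^m$, so the arrival time of $x_H$ is
distributed as $p^{-m}\xi$. The limit law follows from the law of large numbers. Put
$n_0=\lceil(\ln m)^{30}\rceil$.

\emph{Proof of (2).} With high probability $H>n_0$, and for all $g\in G$ and $b\in M_1$
one of the first $n_0$ objects has profile $g$ and lacks $b$. Assume this, and let
$n\ge H$. It suffices to show that $E$ is consistent in $\fC_n$ iff $E_0=E\cap M_0$ is
consistent in $\fP$.

Let $E$ be consistent, and let $X\to Y$ be a rule of $\fP$. It is also a rule of
$\fC_n$, and no noise attribute is common to the objects of $X$. Hence
$\cl_{E_0}(X)=\cl_E(X)\subseteq Y$.

Conversely, let $E_0$ be consistent, and let $W\to Y$ be a rule of $\fC_n$. Put
$X=\cl_{M_0}(W)$. Since $\emptyset\ne W\subseteq X\cap Y$, we have
$X=\cl_{M_0}(X\cap Y)$. The set $W=X\cap\cl_{M_1}(W)$ contains all full objects of $X$,
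so these objects lie in $Y$. As every gap is filled, $(X,Y)$ is not a gap. Thus
$X\subseteq Y$, so $X\to Y$ is a rule of $\fP$, and
$\cl_E(W)\subseteq\cl_{E_0}(X)\subseteq Y$.

\emph{Proof of (1).} Fix a gap $(X,Y)$, an attribute $b\in M_1$ and a time $t$. A
\emph{witness} consists of a set $S$ and an object $z$, all of which have arrived by time
$t$, with the following properties.
\begin{enumerate}
\item[(W1)] The profiles in $S$ are exactly those of $X\cap Y$, and the profile of $z$
lies in $X\setminus Y$.
\item[(W2)] All objects of $S$ have $b$. The object $z$ lacks $b$, but has every other
noise attribute common to $S$.
\item[(W3)] Every non-full object that arrives by time $2t$ and has all noise attributes
common to $S$ has its profile in $Y$.
\end{enumerate}
Suppose that a witness exists, and consider the sample at a time in $[t,2t]$ when the
gap is not filled. By (W1), $\cl_{M_0}(S)=X$. The full objects of $X$ lie in $Y$, so
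(W3) shows that $\cl_M(S)\to Y$ is a rule. By (W1) and (W2),
$z\in\cl_{M\setminus\{b\}}(S)\setminus Y$. Hence $b$ belongs to every reduction.

We claim that for each fixed $\lambda>0$, uniformly for $n_0/2\le t\le\lambda p^{-m}$,
\begin{equation}\label{eq:witness}
\Pr(\text{there is no witness})=O(m^{-3}).
\end{equation}
To deduce (1), take a union bound over the gaps, the $m$ attributes $b$, and the $O(m)$
times $t=2^in_0/2$ in this range. With high probability $x_{n_0}$ arrives after time
$n_0/2$. So (1) fails with probability at most $\Pr(\xi>\lambda)+o(1)$, and $\lambda$ is
arbitrary.

It remains to prove \eqref{eq:witness}. For $V\subseteq M_1\setminus\{b\}$, let $U_V$ be
the set of objects that arrive by time $2t$ and have blank set contained in
$V\cup\{b\}$. Let $U_V^*$ consist of those members of $U_V$ whose blank set meets $V$.
Call $V$ \emph{successful} if some witness lies in $U_V^*$. If $S\subseteq U_V^*$
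satisfies (W2), then every object concerned by (W3) has a nonempty blank set contained
in $V$, and so lies in $U_V^*$. Thus the success of $V$ depends only on the objects of
$U_V^*$. For pairwise disjoint sets $V$ these objects come from different Poisson
processes, so the successes are independent.

Put $u_v=t\,p^{m-1-v}$, so that $\mathbb E|U_V|=2u_v$ when $|V|=v$. Let $v_0$ be a large
integer depending only on $\fP$, $\pi$ and $p$.

\emph{Case 1: $u_{v_0}>v_0$.} Then $tp^m$ lies between two positive constants. A
singleton $V=\{e\}$ is successful whenever $U_V^*$ consists of exactly the following
objects, all arriving by time $t$: one object with blank set $\{e\}$ for each profile in
$X\cap Y$, and one object with blank set $\{b,e\}$ and profile in $X\setminus Y$. The
Poisson variables involved are bounded in number, and their means are bounded away from
$0$ and $\infty$. So this event has probability at least a positive constant. There are
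$m-1$ independent singletons, and \eqref{eq:witness} follows.

\emph{Case 2: $u_{v_0}\le v_0$.} Let $v$ be the largest integer in $[v_0,m-1]$ with
$u_v\le v$, and write $u=u_v$. If $v<m-1$, then $u=p\,u_{v+1}>pv$. If $v=m-1$, then
$u=t\ge n_0/2$. In both cases
\[
\tfrac12(\ln v)^{30}\le u\le v .
\]
Fix $V$ with $|V|=v$. Reveal the arrival times, the profiles and the $b$-entries of the
objects of $U_V$. Their entries in $V$ are still independent, each with probability $p$.
Let $\Gamma$ be the set of objects of $U_V$ that arrive by time $t$, have $b$, and have
profile in $X\cap Y$. By the exponential tail bounds for the Poisson distribution, the
following hold except with probability $e^{-\Omega(u)}$:
\begin{itemize}
\item $u\le|U_V|\le3u$ and $|\Gamma|\ge|U_V|^{1/2}$;
\item $\Gamma$ contains a set $R$ consisting of one object of each profile in $X\cap Y$;
\item some $z\in U_V$ arrives by time $t$, lacks $b$, and has profile in $X\setminus Y$.
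\end{itemize}
Apply Lemma~\ref{lem:capture} to the objects $U_V$ and the attributes $V$, with
$\varepsilon=\min(p,1-p)$, $\delta=1/2$ and $h=|G|$. Its hypotheses hold for large $v_0$,
because $\frac12(\ln v)^{30}\le|U_V|\le3v$. Except with probability $v^{-4}$ it gives a
set $S$ with $R\subseteq S\subseteq\Gamma$ and $z\in\cl_V(S)\subseteq\Gamma\cup\{z\}$,
where the closure is taken in $U_V$. Then (W1) and (W2) hold. An object concerned by
(W3) lies in $\cl_V(S)$ and has $b$, so it lies in $\Gamma$. Hence (W3) holds too.

Finally, $U_V=U_V^*$ except with probability at most $2up^v\le2vp^v$. Altogether $V$ is
successful with probability at least $1-2v^{-4}$. There are $\lfloor(m-1)/v\rfloor\ge1$
disjoint choices of $V$, and all of them fail with probability at most
$(2v^{-4})^{\lfloor(m-1)/v\rfloor}$. This is at most $2m^{-3}$ if $v\ge m^{3/4}$, and it
is $e^{-\Omega(m^{1/4})}$ otherwise. This proves \eqref{eq:witness}.
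\end{proof}

In particular, the reductions are correct with high probability when $np^m\to\infty$.
So for bounded breadth the order $\ln n$ of the lower bound on $m$ in
Theorem~\ref{thm:clean} cannot be improved.

\begin{example}
Let $\fP$ be the running example of \cite{HQ}, with $G=\{1,\dots,5\}$. Writing sets
without separators, its conditional attributes $a,b,c,d,e,f$ have the extents
$135$, $245$, $35$, $24$, $3$, $4$, and its decision attributes have the extents
$1235$, $2345$, $4$. Its I-reductions are $\{a,b,c,f\}$ and $\{a,c,d,f\}$. Its only
classical reduction is $\{a,b,c,f\}$. Let $\pi$ be uniform and let $p=1/2$.

Here $\pi_*=1/5$. So with high probability the I-reductions of the sample are correct
from $(5+\eta)\log_2m$ objects on, for any fixed $\eta>0$.

For the classical kind, the sets $X\setminus Y$ of the gaps are $\{1\}$, $\{4\}$ and
$\{1,4\}$. Therefore
\[
\Pr(H\le\lambda\,2^m)\longrightarrow(1-e^{-\lambda/5})^2 .
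\]
With high probability, every classical reduction keeps all $m$ noise attributes from
$(\ln m)^{30}$ objects up to $H-1$ objects. When the next object is added, the only
reduction is $\{a,b,c,f\}$.
\end{example}

\section{Conclusions}

The kinds of decision rules of an Fdc have been regarded as parallel forms of decision
knowledge. Under independent noise with probabilities bounded away from $0$ and $1$,
they fall into two very different classes. For balanced signals, the I-decision rules,
the II-decision rules and their three-way combination tolerate $\exp(n^c)$ noise
attributes. If the breadth is also bounded, each of the other thirteen kinds collapses
to extent-preserving reduction under polylogarithmically many noise attributes, and
logarithmically many suffice for twelve of them. For samples from a fixed inconsistent
Fdc, the classical reduction becomes correct at an explicit hitting time that is
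exponential in the number of noise attributes.

The results are asymptotic, and the constants have not been optimized. They concern
exact rules, with no lower bound on the support of a rule. Sparse or dependent noise,
rules with support thresholds, and the best relation between $m$ and $r$ for the kind
$(\tO,\tO)$ remain to be studied.

\begin{thebibliography}{99}

\bibitem{Wille} R. Wille. Restructuring lattice theory: an approach based on
hierarchies of concepts. In: I. Rival (ed.), \emph{Ordered Sets}, Reidel, 1982, 445--470.

\bibitem{GW} B. Ganter, R. Wille. \emph{Formal Concept Analysis: Mathematical
Foundations}. Springer, 1999.

\bibitem{DG} I. D\"untsch, G. Gediga. Modal-style operators in qualitative data
analysis. In: \emph{Proc. IEEE ICDM}, 2002, 155--162.

\bibitem{Yao} Y. Y. Yao. Concept lattices in rough set theory. In: \emph{Proc. NAFIPS},
2004, 796--801.

\bibitem{QWY} J. Qi, L. Wei, Y. Y. Yao. Three-way formal concept analysis. In:
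\emph{Rough Sets and Knowledge Technology}, LNCS 8818, 2014, 732--741.

\bibitem{ZWQ} W. Zhang, L. Wei, J. Qi. Attribute reduction theory and approach to
concept lattice. \emph{Science in China Series F} 48 (2005), 713--726.

\bibitem{LML} J. Li, C. Mei, Y. Lv. Knowledge reduction in decision formal contexts.
\emph{Knowledge-Based Systems} 24 (2011), 709--715.

\bibitem{QLP} K. Qin, B. Li, Z. Pei. Attribute reduction and rule acquisition of formal
decision context based on object (property) oriented concept lattices.
\emph{International Journal of Machine Learning and Cybernetics} 10 (2019), 2837--2850.

\bibitem{WLQQ} L. Wei, L. Liu, J. Qi, T. Qian. Rules acquisition of formal decision
contexts based on three-way concept lattices. \emph{Information Sciences} 516 (2020),
529--544.

\bibitem{Ren} Y. Ren, J. Li, Ch. Aswani Kumar, W. Liu. Rule acquisition in formal
decision contexts based on formal, object-oriented and property-oriented concept
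lattices. \emph{The Scientific World Journal}, 2014.

\bibitem{HQ} Q. Hu, K. Qin. Attribute reduction and rule acquisition of formal decision
context based on two new kinds of decision rules. arXiv:2107.03288, 2021.

\bibitem{Vin} D. V. Vinogradov. Accidental formal concepts in the presence of
counterexamples. In: \emph{Formal Concept Analysis for Knowledge Discovery}, CEUR
Workshop Proceedings 1921, 2017.

\bibitem{Sak} T. Sakurai. On formal concepts of random formal contexts.
arXiv:2101.11023, 2021.

\bibitem{Tran} T. D. Tran. Recovering the reduct family and the core from random
samples: minimax rates and an unbounded separation. arXiv:2611.38610, 2026.

\bibitem{ST} D. A. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the
simplex algorithm usually takes polynomial time. \emph{Journal of the ACM} 51 (2004),
385--463.

\bibitem{McD} C. McDiarmid. Concentration. In: \emph{Probabilistic Methods for
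Algorithmic Discrete Mathematics}, Springer, 1998, 195--248.

\bibitem{Val} L. G. Valiant. A theory of the learnable. \emph{Communications of the ACM}
27 (1984), 1134--1142.

\bibitem{WG} B. Wieland, A. P. Godbole. On the domination number of a random graph.
\emph{Electronic Journal of Combinatorics} 8 (2001), R37.

\bibitem{WQZ} L. Wei, J. Qi, W. Zhang. Attribute reduction theory of concept lattice
based on decision formal contexts. \emph{Science in China Series F} 51 (2008), 910--923.

\end{thebibliography}
\end{document}
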